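# Recovery Probability of Perturbation-enhanced SC Decoders without the Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perturbation-enhanced successive cancellation (SC) decoding of length-$N$ polar codes on a fixed binary-input Gaussian channel, with exact log-likelihood ratio (LLR) updates. Liu et al. showed, under two modelling assumptions, that perturbing the decision LLRs after an SC failure delays the first error with limiting probability $\frac12$. For the same codes and powers we remove both assumptions. We prove that one attempt recovers the *whole codeword* with limiting probability $\frac12$, and that $T$ attempts all fail with limiting probability $2^{-T}$. We then treat noise of power $N^{-\alpha}$ added to the *received* LLRs. For codes formed from the most reliable bit-channels, with rate bounded away from zero and capacity, and for all but $o(N)$ dimensions, the same law holds if $\frac14<\alpha<\frac12$. The gain vanishes if $\alpha>\frac12$ or if the power is fixed. Exchanging $o(N)$ information positions extends the law to $0<\alpha<\frac12$.

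## I. Introduction

Arıkan's polar codes [1] reach the capacity of binary-input symmetric channels under SC decoding. At finite lengths, list decoding [2] and bit flipping [3] lower the error rate. A particularly simple alternative is $y$-side perturbation [4], [5]: after a detected failure, weak noise is added to the received LLRs and decoding is repeated.

To explain its gains, Liu, Yao, Yuan, Yan, Ma and Liu [6] introduced a $u$-side decoder, which adds independent noise to the decision LLRs. They took Bhattacharyya parameters below $2^{-N^\beta}$, with $\frac13<\beta<\frac12$, and power $N^{-\alpha}$, with $1-2\beta<\alpha<\beta$. Their Theorem 1 states that the first error is delayed or unchanged, each with limiting probability $\frac12$. It assumes the Gaussian approximation (GA) [7] and an approximate conditional independence. The link to the $y$-side decoder is a Taylor approximation.

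Perturbation of decision LLRs was developed further in [8]. The finite-length analyses [9], [10] use GA to choose the power, and [11] approximates the recovery probability of several attempts. A delayed error need not be a corrected one: simulations in [9] suggest that the difference shrinks with $N$, and a proof is left open there.

Our results concern exact LLR updates on a fixed channel as $N\to\infty$. The contributions are:

1. For every code and power covered by [6], we prove without either assumption that a $u$-side attempt recovers the codeword with limiting probability $\frac12$. Moreover, $T=O(\log N)$ attempts leave a fraction $(1+o(1))2^{-T}$ of the SC failures (Theorem 1).
2. We analyze the $y$-side decoder directly. For $\alpha>\frac{1-\beta}2$, an attempt almost always either repeats the first error or succeeds. If also $\alpha<\beta$ and the failures come mostly from bit-channels that polarize early, the $2^{-T}$ law holds (Theorem 2).
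3. For the standard construction, with rate bounded away from zero and capacity, we verify this last condition for all but $o(N)$ dimensions. For these dimensions the law holds for $\frac14<\alpha<\frac12$, and the endpoint $\frac12$ is sharp. For $\alpha<10^{-3}$ the $y$-side gain vanishes, so the two decoders are not asymptotically equivalent (Theorem 3).

Section II fixes the model, Section III contains the results and proofs, Section IV discusses their scope, and Section V concludes.

*Notation Conventions:* The positive constants $c,C$ depend only on the channel and on fixed exponents, and may change between lines. Throughout, $N=2^n$ is sufficiently large. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in the indices and levels involved.

## II. Preliminaries

### A. Construction of Polar Codes

Codewords are $\mathbf u\mathbf G_N$, with $\mathbf G_N$ as in [1] and $u_i=0$ outside the information set $\mathcal A$. They are sent by BPSK over the Gaussian channel $W$ with noise variance $\sigma^2$. By symmetry we assume that the zero word is sent. The received LLR vector $\mathbf L$ then has independent $\mathcal N(\mu,2\mu)$ entries, where $\mu=2/\sigma^2$.

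We identify an index $i$ with its binary expansion and write $i|l$ for its prefix of length, or *level*, $l$. A digit $0$ is an $f$-step and a digit $1$ is a $g$-step. A word $b$ with $k_b$ ones defines a bit-channel $W_b$, with Bhattacharyya parameter $Z_b$ and error probability $P_b\le Z_b$. Put $E_b=\ln(1/Z_b)$. By [1],

$$Z_{b1}=Z_b^2,\qquad Z_b\le Z_{b0}\le 2Z_b,\qquad\text{hence}\quad E_b\le 2^{k_b}\mu/4. \tag{1}$$

We also use the following facts about binary-input symmetric channels.

- **(F1)** [1] The capacities at any level average to $I(W)$, and $I(W_b)+Z_b\ge1$. The fraction of indices with $Z_i\le\frac12$ tends to $I(W)$.
- **(F2)** [12] For $0<\beta<\frac12$, the fraction of indices with $Z_i\le2^{-N^\beta}$ tends to $I(W)$.
- **(F3)** [13, Theorems 1–2 and Eq. (34)] At level $m$, the fraction of words with $Z_b\le2^{-m}$ is at least $I(W)-C2^{-m/5}$, with $C$ independent of the channel.

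The *standard* information set $\mathcal A_K$ consists of $K$ indices with the smallest $P_i$, as in [14].

### B. SC decoding of Polar Codes

We use the exact update

$$f(x,y)=2\operatorname{artanh}\left(\tanh\tfrac x2\tanh\tfrac y2\right)=x+\ln\frac{1+e^{-x-y}}{1+e^{x-y}}.$$

For $0<s\le1$ it satisfies

$$e^{-sf(x,y)}\le e^{-sx}+e^{-sy},\qquad |f(x,y)-x|\le e^{|x|-y}. \tag{2}$$

When all earlier decisions are zero, the decision LLR is given by $F_\varnothing(x)=x$ and

$$F_{b0}(\mathbf x,\mathbf y)=f(F_b(\mathbf x),F_b(\mathbf y)),\qquad F_{b1}(\mathbf x,\mathbf y)=F_b(\mathbf x)+F_b(\mathbf y).$$

For $b$ of length $l$, let $\mathbf g_b$ be row $b$ of $\mathbf G_{2^l}$ and let $\mathcal C_b$ be the span of the later rows. Since $F_b$ is the LLR of $W_b$,

$$F_b(\mathbf x)=\ln\sum_{\mathbf c\in\mathcal C_b}e^{\langle(-1)^{\mathbf c},\mathbf x\rangle/2}-\ln\sum_{\mathbf c\in\mathbf g_b+\mathcal C_b}e^{\langle(-1)^{\mathbf c},\mathbf x\rangle/2}. \tag{3}$$

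Put $X_b=F_b(\mathbf L)$, with $\mathbf L$ of the appropriate length. Then $P_b=\mathbb P(X_b<0)$ and $Z_b=\mathbb Ee^{-X_b/2}$. Ties have probability zero. The first error position is $\tau(0)=\min\{i\in\mathcal A:X_i<0\}$, with $\min\varnothing=N$.

### C. Perturbation-enhanced SC decoding of Polar Codes

Let $\boldsymbol\xi$ be an independent standard Gaussian vector, and put $X_b'=F_b(\mathbf L+\sigma_p\boldsymbol\xi)$. The first error position of a perturbed attempt is

$$\tau(1)=\begin{cases}\min\{i\in\mathcal A:X_i'<0\}&(y\text{-side}),\\ \min\{i\in\mathcal A:X_i+2^{k_i/2}\sigma_p\xi_i<0\}&(u\text{-side}).\end{cases}$$

Independent copies of $\boldsymbol\xi$ give $\tau(2),\tau(3),\dots$. Define the failure event $\mathcal F=\{\tau(0)<N\}$, the recovery probability $\pi=\mathbb P(\tau(1)=N\mid\mathbf L)$, and

$$\rho_T=\mathbb P\big(\tau(1),\dots,\tau(T)<N\mid\mathcal F\big)=\mathbb E\big[(1-\pi)^T\mid\mathcal F\big]. \tag{4}$$

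With ideal error detection, $\rho_T$ is the ratio of the block error rate after $T$ attempts to that of SC decoding.

## III. Recovery Probability in Perturbation-Enhanced SC Decoders

Part A establishes the properties of decision LLRs that replace GA. Part B follows a perturbation through the decoder, and Part C proves the theorems.

### A. The distribution of the decision LLRs

We use the Chernoff tilt $d\mathbb Q_b=Z_b^{-1}e^{-X_b/2}d\mathbb P$ and write $\mathbb E_b$ for its expectation. Note that $\mathbb Q_{b1}=\mathbb Q_b\otimes\mathbb Q_b$.

**Proposition 1.** *Suppose that $H(\mathbf L,\boldsymbol\xi)$, possibly vector-valued, is unchanged when both arguments are multiplied coordinatewise by $(-1)^{\mathbf c}$, for any $\mathbf c\in\mathcal C_b$. Let $H^\flat$ result from multiplying them by $(-1)^{\mathbf g_b}$. Then $H$ and $H^\flat$ have the same law under $\mathbb Q_b$.*

*Proof.* Average the density of $(-1)^{\mathbf c}\mathbf L$ over $\mathcal C_b$ and over $\mathbf g_b+\mathcal C_b$. By (3), the second average is $e^{-F_b}$ times the first. The law of $\boldsymbol\xi$ is invariant under sign changes. Hence $\mathbb EH^\flat=\mathbb E[e^{-X_b}H]$ for invariant $H\ge0$. Apply this to $e^{X_b/2}\varphi(H)$ for arbitrary $\varphi\ge0$. ∎

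In particular, $(X_b,X_b')$ is symmetric under $\mathbb Q_b$, and $\mathbb Ee^{-sX_b}=Z_b\,\mathbb E_b\cosh((\frac12-s)X_b)$.

**Proposition 2.** *Under $\mathbb Q_b$, the variable $X_b$ has an even density $q_b$ that is nonincreasing on $(0,\infty)$. For $x\ge0$,*

$$\mathbb Q_b(|X_b|>2E_b+x)\le2e^{-x/2},\qquad \mathbb P(X_b<-x\mid X_b<0)\le e^{-x/2}, \tag{5}$$

$$P_b\ge cZ_b\int_0^1q_b\ge \frac{cZ_b}{E_b+2},\qquad \theta_b:=\frac{\mathbb Ee^{-X_b/4}}{\sqrt{Z_b}}\le\sqrt{\frac6{E_b}}. \tag{6}$$

*Proof.* The density $q_\varnothing$ is centered Gaussian. A $g$-step is a convolution, which preserves symmetric unimodality (Wintner's theorem, see [15]).

For an $f$-step, observe that $V=\sinh(|X_b|/2)$ has density $4Z_bq_b(2\operatorname{arsinh}v)$ under $\mathbb P$. The step sends two independent values $x,y$ of $V$ to $v=xy/\sqrt{1+x^2+y^2}$. A nonincreasing density is a mixture of uniform densities on intervals $(0,a)$. It therefore suffices to show that this map sends Lebesgue measure on $(0,a_1)\times(0,a_2)$ to a measure with nonincreasing density.

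The level curve is $y=\psi(x,v)=v\sqrt{(1+x^2)/(x^2-v^2)}$. It meets the diagonal at $x_*=\sqrt{v^2+r}$, where $r=v\sqrt{1+v^2}$. Splitting it there, the density on the range of the map is $\Phi(a_1,v)+\Phi(a_2,v)$, with the oriented integral

$$\Phi(a,v)=\int_{x_*}^a\partial_v\psi\,dx,\qquad \partial_v\psi=\frac{x^2\sqrt{1+x^2}}{(x^2-v^2)^{3/2}}.$$

Put $\kappa=(v^2+\frac12)/r\ge1$. Since $\partial_v^2\psi>0$, the substitution $z=x^2-v^2$ and the bound $x\sqrt{1+x^2}\le z+\kappa r$ give

$$\int_{x_*}^a\partial_v^2\psi\,dx\le\frac{3v}2\int_r^\infty(z+\kappa r)z^{-5/2}dz=\frac{v(3+\kappa)}{\sqrt r}.$$

Also, $x_*x_*'=v(1+\kappa)$ and $x_*^2(1+x_*^2)=2r^2(1+\kappa)$. Thus

$$\partial_v\Phi\le\frac v{\sqrt r}\Big(3+\kappa-(1+\kappa)\sqrt{2(1+\kappa)}\Big)\le0,$$

which proves unimodality.

The first bound in (5) follows from $\mathbb E_be^{X_b/2}=e^{E_b}$. The second holds because the $\mathbb P$-density at $-x$ is $Z_bq_b(x)e^{-x/2}$. Taking $x=4$ in (5) gives $\int_0^{2E_b+4}q_b\ge\frac14$, and the bounds on $P_b$ follow by monotonicity.

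Finally, under $\mathbb Q_b$ we may take $X_b$ uniform on $(-R,R)$ for a random $R$. With $j(y)=\sinh(y)/y$, we have $\mathbb Ej(R/2)=1/Z_b$ and $\theta_b^2\le Z_b\mathbb Ej(R/4)^2$. Use $j(R/4)^2\le e^{R/2}$ when $R\le E_b$, and $j(R/4)^2\le(4/R)j(R/2)$ otherwise. This gives $\theta_b^2\le e^{-E_b/2}+4/E_b\le6/E_b$. ∎

The next proposition keeps the reliable bit-channels uniformly away from erasure channels.

**Proposition 3.** *If $Z_b\le\frac12$, then $\mathbb E_b\tanh^2(X_b/2)\ge c$.*

*Proof.* Put $t=\tanh^2(X_b/2)$ and

$$d=\mathbb Et,\qquad a=1-d,\qquad h=\mathbb E[t(1-t)],\qquad G=\frac h{ad}\in(0,1].$$

We show that $G\ge c$ for all $b$. An $f$-step replaces $t$ by a product $t_1t_2$ of independent copies. It therefore replaces $G$ by $G(2-Ga)/(2-a)\ge G$.

For a $g$-step, mark the new quantities by $+$. Put $p=\sqrt{t_1t_2}$ and $\omega=(1-t_1)(1-t_2)$. Given $t_1,t_2$, the input signs agree with probability $(1+p)/2$. Hence $a^+=\mathbb E[\omega/(1-p^2)]$ and $h^+=\mathbb E[\omega\Gamma]$, where

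$$\Gamma=\frac{(\sqrt{t_1}+\sqrt{t_2})^2}{2(1+p)^3}+\frac{(\sqrt{t_1}-\sqrt{t_2})^2}{2(1-p)^3}=\frac{(t_1+t_2)(1+3p^2)-6p^2-2p^4}{(1-p^2)^3}.$$

These expressions give $\Gamma\ge(t_1+t_2)/16$ and $\Gamma\ge t_1+t_2-8t_1t_2$.

Let $\mathcal B$ be the event that both input LLRs exceed $1$ in absolute value, and put $R=\mathbb E[\omega\Gamma;\mathcal B]$. On $\mathcal B$ we have $t_1+t_2\le Ct_1t_2$, and off $\mathcal B$ we have $1-p^2\ge c$. Consequently,

$$h^+\ge2ah-Ch^2+R,\qquad a^2\le a^+\le a^2+Ch^2+\mathbb E[1-t^+;\mathcal B].$$

Omitting the subscript $b$, the last term is

$$Z^2\iint_{|x|,|y|>1}q(x)q(y)\operatorname{sech}\frac{x+y}2\,dx\,dy\le CZ^2\int_1^\infty q^2.$$

The quantity $R$ is the same double integral with the extra factor $\tanh^2\frac{x+y}2$. Restricting it to $x>3$ and $1<x+y<2$, Proposition 2 gives $R\ge cZ^2\int_3^\infty q^2$. Proposition 2 also gives $h\ge cZq(1)$, so $Z^2\int_1^3q^2\le Ch^2$. Thus, for one constant $C_1\ge1$,

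$$h^+\ge2ah-C_1h^2+R,\qquad a^+\le a^2+C_1h^2+C_1R,\qquad d^+\le d(2-d)\le1.$$

If $G\le1/(3C_1)$, then

$$G^+\ge\min\left\{\frac{G(2-C_1Gd)}{(1+C_1G^2d^2)(2-d)},\ \frac1{C_1}\right\}\ge G.$$

In all cases, $2h^+\ge ah/8+R$ and $h\le a$ give $G^+\ge G/(64C_1)$. By induction, $G\ge\min\{G_\varnothing,1/(192C_1^2)\}$.

If $Z_b\le\frac12$, then $a=Z_b\mathbb E_b\sqrt{1-t}\le\frac12$, and therefore

$$c\le Gd=\frac{\mathbb E_b[t\sqrt{1-t}]}{\mathbb E_b\sqrt{1-t}}\le\frac{\mathbb E_bt}{1-\mathbb E_bt}.\qquad∎$$

### B. The effect of perturbations on the decision LLRs

From now on, $\mathcal A$ is nonempty and, for fixed $\beta>0$ and $\alpha$,

$$E:=\min_{i\in\mathcal A}E_i\ge N^{\beta-o(1)},\qquad \sigma_p^2=N^{-\alpha+o(1)}. \tag{7}$$

Lemmas 1–3 also allow $\sigma_p=0$. Put $U=\sum_{i\in\mathcal A}P_i$. By (1) and (6), $U\ge ce^{-E}/N$.

Let $\Theta=2^{n^{2/3}}=N^{o(1)}$. The *depth* $m(i)$ is the first level $m$ with $E_{i|m}\ge\Theta$. For $l\ge m(i)$, put $M_l=2^{k_{i|l}-k_{i|m(i)}}$. By (1),

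$$M_l\Theta/2\le E_{i|l}\le2M_l\Theta. \tag{8}$$

Fix $\varepsilon>0$. We call $i$ *stable* if $\sigma_p^42^{m(i)}\le N^{-\varepsilon}$. We call it *early* if $m(i)\le n^{3/4}$, and *late* otherwise. Put $\eta=n^{4/3}/\Theta$ and $\nu=N^{-\varepsilon/4}$. Then $\nu=o(\eta)$, and $Z_{i|l}^{\eta}\le e^{-n^{4/3}/2}$ for $l\ge m(i)$.

**Lemma 1.** *Let $i\in\mathcal A$ be stable, and let $b=i|l$ with $l\ge m=m(i)$. Then*

$$\max\{\mathbb Ee^{-sX_b},\ \mathbb Ee^{-sX_b'}\}\le Z_b^{1/2+\eta}\qquad(s=\tfrac14,\tfrac34). \tag{9}$$

*If $l=m$, then also $\mathbb Ee^{-X_b'/2}\le e^\nu Z_b$.*

*Proof.* We first bound $\theta_{i|m}$ by a squaring-versus-doubling argument in the spirit of [12]. The quantity $\log_2(1/\theta)$ doubles at a $g$-step. By (1) and (2), it drops by at most $1$ at an $f$-step.

From the first level with $E_{i|l}\ge\sqrt\Theta$ onward, (6) gives $\log_2(1/\theta)\ge n^{2/3}/5$. Between that level and $m$ there are at least $n^{2/3}/2-1$ $g$-steps. Divide them into consecutive groups of $\lceil\log_2n\rceil$. There are more than $10n^{1/3}$ groups, so one spans fewer than $n^{2/3}/10$ $f$-steps. At its end, $\log_2(1/\theta)\ge n^{5/3}/10$. Hence $\theta_{i|m}\le2^{-n^{3/2}}$.

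Now let $b=i|m$. Let $D$ be the density of the law of $\mathbf L+\sigma_p\boldsymbol\xi$ relative to that of $\mathbf L$ on $2^m$ coordinates. With $\kappa=\sigma_p^2/(2\mu)$ and $r=N^{\varepsilon/3}$, we have $r\kappa\le\frac12$ and

$$\mathbb ED^{r+1}=\big[(1+\kappa)^r(1-r\kappa)\big]^{-2^{m-1}}\le\exp(2^mr^2\kappa^2).$$

The function $z(s)=\mathbb Ee^{-sX_b}$ is log-convex, with $z(1)=1$ and $e^{-2\Theta}\le z\le1$ on $[0,1]$. For $\frac14\le s\le\frac34$, this gives $z(s+s/r)\le z(s)^{1-3/r}$. By Hölder's inequality and stability,

$$\mathbb Ee^{-sX_b'}\le z(s)^{1-4/r}\exp(2^mr\kappa^2)\le e^\nu z(s).$$

The case $s=\frac12$ is the last assertion.

Finally, divide the left side of (9) by $\sqrt{Z_b}$. At level $m$ the ratio is at most $2\theta_{i|m}$, since $z(\frac14)=z(\frac34)$. It is squared by a $g$-step and at most doubled by an $f$-step. At level $l$ it is thus at most $(2^{n+1}\theta_{i|m})^{M_l}\le Z_b^\eta$, by (8). ∎

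Beyond the depth, an $f$-step essentially selects one of its inputs. Cut $(\mathbf L,\boldsymbol\xi)$ into consecutive blocks of length $2^m$. At level $m$, select the single block. At a $g$-step, keep the selected blocks of both halves. At an $f$-step, keep those of the half with smaller $|X|$. This selects $M_l$ blocks and depends only on $\mathbf L$.

For a word $w$, let $\Psi_w$ apply $z\mapsto2z$ for each $0$ and $z\mapsto z^2$ for each $1$, in order.

**Lemma 2.** *Let $i,m,b$ be as in Lemma 1.*

*(a) Under $\mathbb Q_b$, the law of the selected blocks is within negligible total variation distance of $\mathbb Q_{i|m}^{\otimes M_l}$. Outside a negligible event, $X_b$ and $X_b'$ differ negligibly from the sums of $X_{i|m}$ and $X'_{i|m}$ over these blocks.*

*(b) If $bw$ is a prefix of $i$, then $\Psi_w(Z_b)/Z_{bw}-1$ is negligible. Moreover,*

$$\mathbb Ee^{-X_b'/2}\le Z_b^{1-\nu}. \tag{10}$$

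*Proof.* Consider an $f$-step from $b$, and put $x=n^{5/4}$. Call a half *high* if $X_b,X_b'\ge2E_b+x$, and *low* if $|X_b|,|X_b'|\le2E_b-x$. By (9), $\mathbb P(\text{not high})\le2Z_b^\eta e^{x/4}$, which is negligible. By symmetry, Hölder's inequality and (9) with $s=\frac34$,

$$\mathbb Q_b(|X_b'|>2E_b-x)\le\frac{2}{Z_b}e^{-(2E_b-x)/4}\,\mathbb Ee^{-X_b/2-X_b'/4}\le2Z_b^\eta e^{x/4}.$$

The same bound holds for $X_b$, so $\mathbb Q_b(\text{not low})$ is negligible.

On the event (low, high), both outputs are within $e^{-2x}$ of those of the low half, by (2). On this event, $\mathbb Q_{b0}$ therefore equals $(Z_b/Z_{b0})\,\mathbb Q_b\otimes\mathbb P$ up to negligible relative error. The disjoint event (high, low) is symmetric. Together they have $\mathbb Q_{b0}$-probability $2Z_b/Z_{b0}$, up to negligible relative error.

This probability is at most $1$, while $2Z_b/Z_{b0}\ge1$. Both are thus negligibly close to $1$, and the selected half has law negligibly close to $\mathbb Q_b$.

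At a $g$-step, the tilted measure is a product and the outputs add, so the errors at most double. There are at most $n$ steps. This proves (a) and the first part of (b). Finally, (2) and Lemma 1 give $\mathbb Ee^{-X_b'/2}\le e^{\nu M_l}\Psi_w(Z_{i|m})$, where $b=(i|m)w$. Now (10) follows from (8). ∎

The next lemma takes the place of the independence assumption in [6]. Following two indices jointly through the recursion is an idea of Bastani Parizi and Telatar [16] for erasure channels; see also [17]. Here one of the two indices receives a perturbed input.

**Lemma 3.** *There is $c_0>0$ such that, for distinct $i,j\in\mathcal A$ with $j$ stable, the ratio $\mathbb P(X_i<0,\ X_j'<c_0E/\Theta)/U$ is negligible.*

*Proof.* Lemmas 1 and 2 apply to $j$, and they apply to $i$ with $\sigma_p=0$. Put

$$J_l=\mathbb Ee^{-(X_{i|l}+X'_{j|l})/4},\qquad A_l=\mathbb Ee^{-X_{i|l}/4},\qquad A_l'=\mathbb Ee^{-X'_{j|l}/4},$$

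and $\hat J_l=J_l+(2^{n-l}-1)A_lA_l'$. A common $g$-step gives $\hat J_{l+1}\le\hat J_l^2$. At a common $f$-step, (2) gives $J_{l+1}\le2J_l+2A_lA_l'$ and $A_{l+1}A'_{l+1}\le4A_lA_l'$, so $\hat J_{l+1}\le2\hat J_l$.

Let $l_0=\max\{m(i),m(j)\}$. Let $l$ be the larger of $l_0$ and the last position where $i$ and $j$ differ. Put $z=\max\{Z_{i|l},Z_{j|l}\}$. We claim that

$$\hat J_l\le z^{1+c/\Theta}. \tag{11}$$

By (9), $\hat J_l-J_l\le Nz^{1+2\eta}$.

*Case $l>l_0$.* If step $l$ is a $g$-step for $i$ and an $f$-step for $j$, then $J_l\le2J_{l-1}A_{l-1}$. In the opposite case, $J_l\le2J_{l-1}A'_{l-1}$. At level $l-1$, the index taking the $g$-step has $Z\le\sqrt z$, and the other has $Z\le z$. Cauchy–Schwarz, (9) and (10) give $J_l\le2z^{1+(\eta-\nu)/2}$. Hence $\hat J_l\le z^{1+\eta/4}$, which implies (11).

*Case $l=l_0$.* Here $z\ge e^{-2\Theta}$ and the two prefixes differ. Call them $b'<b$, and put $Y=e^{-X_{b'}/4}$. By (3), $Y$ is invariant under $\mathcal C_b$ and $\mathbf g_b$. Proposition 1 gives

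$$J^0:=\mathbb E[e^{-X_b/4}Y]=Z_b\mathbb E_b[Y\cosh(X_b/4)],\qquad Z_{b'}=Z_b\mathbb E_b[Y^2\cosh(X_b/2)].$$

By Cauchy–Schwarz and Proposition 3,

$$(J^0)^2\le Z_bZ_{b'}\,\mathbb E_b\frac{1+\operatorname{sech}(X_b/2)}2\le(1-c)z^2.$$

To restore the perturbation, write $X,X',Z$ for the quantities of $j|l$. Symmetry gives $\mathbb Ee^{-(X+X')/4}=Z\,\mathbb E_{j|l}\cosh\frac{X-X'}4\ge Z$. By (10),

$$\mathbb E\big(e^{-X'/4}-e^{-X/4}\big)^2\le Z^{1-\nu}-Z\le z^{1-\nu}-z=o(z).$$

Thus $J_l\le J^0+o(z)$ and $\hat J_l\le(1-c)z$. Since $z\ge e^{-2\Theta}$, this proves (11).

Let $w$ be the common suffix after level $l$, and let $k\in\{i,j\}$ attain $z$. Since $\Psi_w$ is a monomial of degree $2^{k_w}$, Lemma 2(b) and (1) give

$$J_n\le\Psi_w(z)\,z^{c2^{k_w}/\Theta}\le2Z_k^{1+c/\Theta}\le2e^{-E-cE/\Theta}.$$

Take $c_0=2c$. The probability in the lemma is at most $e^{c_0E/(4\Theta)}J_n\le2e^{-E-cE/(2\Theta)}$. Dividing by $U\ge ce^{-E}/N$ finishes the proof. ∎

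It remains to describe the perturbation at the erroneous bit.

**Lemma 4.** *Let $\alpha>0$, let $i\in\mathcal A$ be early, and put $M=M_n=E_iN^{o(1)}$.*

*(a) There are a function $S$ of $\mathbf L$ and a standard Gaussian $\zeta$, independent of $\mathbf L$, such that given $X_i<0$, outside a negligible event,*

$$\sqrt M\le S\le N^{o(1)}\sqrt M,\qquad |X_i'-X_i-\sigma_pS\zeta|\le2\sigma_p^{3/2}\sqrt M.$$

*(b) For fixed $\delta>0$, $\mathbb P(X_i>-N^{-\delta}\mid X_i<0)\le N^{-\delta+o(1)}$.*

*Proof.* Put $b=i|m(i)$ and $B=2^{m(i)}=N^{o(1)}$. The index is stable with $\varepsilon=\alpha$. By (1) and (6), $\mathbb P(\cdot\mid X_i<0)\le CN\,\mathbb Q_i(\cdot)$. By Lemma 2, we may therefore bound exceptional events as if the selected blocks $(\mathbf L_a,\boldsymbol\xi_a)$ were independent with law $\mathbb Q_b$.

(a) Define

$$S^2=\sum_{a=1}^M|\nabla F_b(\mathbf L_a)|^2,\qquad \zeta=\frac1S\sum_{a=1}^M\langle\nabla F_b(\mathbf L_a),\boldsymbol\xi_a\rangle.$$

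Since $F_b$ is analytic and nonconstant, $S>0$ almost surely. The selection depends only on $\mathbf L$, so $\zeta$ is exactly standard Gaussian given $\mathbf L$. By (3), $|\nabla F_b|^2\le B$, and the Hessian of $F_b$ has operator norm at most $B$.

Gross's logarithmic Sobolev inequality [18], for covariance $2\mu I$, reads

$$\mathbb E[\varphi^2\ln\varphi^2]-\mathbb E\varphi^2\ln\mathbb E\varphi^2\le4\mu\,\mathbb E|\nabla\varphi|^2.$$

Take $\varphi=e^{-F_b/4}$. Since $\mathbb E_bX_b=0$, we obtain $\mathbb E_b|\nabla F_b|^2\ge4E_b/\mu\ge2$. By Hoeffding's inequality, $M\le S^2\le BM$ except with probability $e^{-2M/B^2}$, which is negligible.

Now consider the remainders

$$R_a=F_b(\mathbf L_a+\sigma_p\boldsymbol\xi_a)-F_b(\mathbf L_a)-\sigma_p\langle\nabla F_b(\mathbf L_a),\boldsymbol\xi_a\rangle.$$

They satisfy $|R_a|\le\sigma_p^2B|\boldsymbol\xi_a|^2$. By Proposition 1 they are symmetric under $\mathbb Q_b$, so they accumulate no drift. For each fixed integer $p$, Khinchine's inequality bounds the $2p$-th moment of $\sum_aR_a$ by $C_pM^p(\sigma_p^2B^2)^{2p}$. Hence $|\sum_aR_a|>\sigma_p^{3/2}\sqrt M$ has probability at most $C_p(\sigma_pB^4)^p$. As $p$ is arbitrary, this is negligible, and Lemma 2(a) gives the claim.

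(b) By Propositions 2 and 3, $q_b$ is a mixture of uniform densities on $(-R,R)$ with $\mathbb P(R\ge c)\ge c$. Its characteristic function thus satisfies $|\phi(t)|\le1-c\min\{t^2,1\}$. By Esseen's concentration inequality [19], a sum of $M$ independent copies lies in $[-x,x]$ with probability at most

$$Cx\int_{|t|\le1/x}|\phi(t)|^Mdt\le Cx/\sqrt M+Ce^{-cM}.$$

Hence $\mathbb P(-N^{-\delta}<X_i<0)\le CZ_iN^{-\delta}/\sqrt M$.

On the other hand, (5) gives $\mathbb E_bX_b^2\le C\Theta^2$, so $\mathbb Q_i(|X_i|\le C\Theta\sqrt M)\ge\frac12$. Unimodality and (6) then give $P_i\ge cZ_i/(\Theta\sqrt M)$. Dividing the two bounds proves (b). ∎

### C. The recovery probability for $u$-side and $y$-side decoders

We begin with a reduction common to both decoders. Draw an index $i\in\mathcal A$ with probability $P_i/U$, and then condition on $X_i<0$. Call the resulting law $\mathbb P^*$. Its density relative to $\mathbb P$ is $\#\{j\in\mathcal A:X_j<0\}/U$.

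By Lemma 3 with $\sigma_p=0$, outside a $\mathbb P^*$-negligible event,

$$X_j\ge c_0E/\Theta\quad\text{for all }j\in\mathcal A\setminus\{i\},\qquad\text{and so}\quad\tau(0)=i. \tag{12}$$

The density is $1/U$ when exactly one $X_j$ is negative, and it is at least $1/U$ on all of $\mathcal F$. It follows that $\mathbb P^*$ and $\mathbb P(\cdot\mid\mathcal F)$ are at negligible total variation distance. We may thus work under $\mathbb P^*$. By (5), we may also assume $|X_i|\le n^2$.

Finally, by Markov's inequality, a negligible event has conditional probability at most $1/N$ given $\mathbf L$, outside a negligible set of $\mathbf L$. This converts statements about $\tau(1)$ into statements about $\pi$.

**Theorem 1 ($u$-side).** *Assume (7) with $1-2\beta<\alpha<\beta$. For some $\delta>0$, both*

$$\mathbb P\big(\tau(1)\notin\{\tau(0),N\}\mid\mathcal F\big)\quad\text{and}\quad\mathbb P\big(|\pi-\tfrac12|>N^{-\delta}\mid\mathcal F\big)$$

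*are negligible. In particular,*

$$\mathbb P(\tau(1)=N\mid\mathcal F)\to\tfrac12,\qquad\mathbb P(\tau(1)=\tau(0)\mid\mathcal F)\to\tfrac12,$$

*and $\rho_T=(1+o(1))2^{-T}$ for $T=O(\log N)$.*

*Proof.* Every added noise term has standard deviation at most $N^{(1-\alpha)/2+o(1)}$, and $(1-\alpha)/2<\beta$. By (12), the probability that some $j\ne i$ becomes erroneous is negligible. Otherwise, $\tau(1)$ equals $i$ or $N$ according to the sign of $X_i+2^{k_i/2}\sigma_p\xi_i$.

By (1), $2^{k_i}\sigma_p^2\ge N^{\beta-\alpha-o(1)}$, whereas $|X_i|\le n^2$. Given $\mathbf L$, each sign therefore has probability $\frac12+O(N^{-(\beta-\alpha)/3})$. The assertion about $\rho_T$ follows from (4). ∎

For the $y$-side decoder, define the share of the late indices by

$$\lambda(\mathcal A)=\frac1U\sum_{i\in\mathcal A,\ i\text{ late}}P_i.$$

**Theorem 2 ($y$-side).** *Assume (7) with $\alpha>0$.*

*(a) Suppose that all indices of $\mathcal A$ are stable for some fixed $\varepsilon$. This holds whenever $\alpha>\frac{1-\beta}2$ or all indices are early. Then $\mathbb P(\tau(1)\notin\{\tau(0),N\}\mid\mathcal F)$ is negligible.*

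*(b) If, in addition, $\alpha<\beta$, then for some $\delta>0$ the probability $\mathbb P(|\pi-\frac12|>N^{-\delta}\mid\mathcal F)$ is at most $\lambda(\mathcal A)$ plus a negligible term. For $T=O(\log N)$,*

$$\rho_T=(1+o(1))2^{-T}+O(\lambda(\mathcal A)).$$

*(c) If $E=N^{\beta+o(1)}$ and $\alpha>\beta$, then $\mathbb P(\tau(1)>\tau(0)\mid\mathcal F)\le\lambda(\mathcal A)+o(1)$.*

*Proof.* (a) By (8), $2^{m(i)}\le N/M_n\le N^{1-\beta+o(1)}$, which gives the first sufficient condition. The second is immediate. By Lemma 3, outside a $\mathbb P^*$-negligible event, $X_j'>0$ for all $j\ne i$. Then $\tau(1)$ equals $i$ or $N$ according to the sign of $X_i'$.

(b) The drawn index is late with probability $\lambda(\mathcal A)$. If it is early, Lemma 4(a) shows that, outside a negligible event, $X_i'$ has the sign of $\zeta$ whenever

$$|\zeta|>\frac{n^2}{\sigma_p\sqrt M}+2\sqrt{\sigma_p}.$$

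The right side is polynomially small because $0<\alpha<\beta$. Since $\zeta$ is standard Gaussian given $\mathbf L$, the claim about $\pi$ follows. Now apply (4).

(c) Indices with $E_i>2E$ are drawn with negligible probability. For any other early index, Lemma 4(a) gives $|X_i'-X_i|\le N^{-(\alpha-\beta)/3}$ outside a negligible event. By Lemma 4(b), $X_i'$ remains negative with probability $1-o(1)$. ∎

We now apply Theorem 2 to the standard construction.

**Theorem 3 ($y$-side, standard codes).** *Fix $0<R_1<R_2<I(W)$. Let $R_1N\le K\le R_2N$ and $\sigma_p^2=N^{-\alpha+o(1)}$.*

*(a) There is a set of $o(N)$ dimensions, independent of $\alpha$, such that for $K$ outside it and every fixed $T\ge1$, the code $\mathcal A_K$ satisfies*

$$\rho_T\to2^{-T}\quad\text{if }\tfrac14<\alpha<\tfrac12,\qquad\qquad\rho_T\to1\quad\text{if }\alpha>\tfrac12.$$

*(b) For every $K$, exchanging $o(N)$ indices of $\mathcal A_K$ gives a code of dimension $K$, with $E=N^{1/2+o(1)}$, for which $\rho_T=(1+o(1))2^{-T}$ whenever $0<\alpha<\frac12$ and $T=O(\log N)$.*

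*(c) If $\alpha<10^{-3}$, in particular if $\sigma_p>0$ is fixed, then for every $K$ the code $\mathcal A_K$ satisfies $\mathbb P(\tau(1)=N\mid\mathcal F)\to0$.*

*Proof.* Fix $R_3\in(R_2,I(W))$ and put $\mathcal A^+=\mathcal A_{\lfloor R_3N\rfloor}$. By (F2) and (6), every $i\in\mathcal A^+$ has $E_i\ge N^{1/2-o(1)}$. Only $o(N)$ indices have $k_i>n/2+n^{2/3}$. Hence, by (1), every subset of $\mathcal A^+$ of size at least $R_1N$ has $E=N^{1/2+o(1)}$.

Apply (F2) at level $\lfloor n^{3/4}\rfloor$ with exponent $\frac13$. It shows that a fraction at least $I(W)-o(1)$ of all indices are early. Both the early indices and $\mathcal A^+$ lie in $\{i:Z_i\le\frac12\}$, which has density $I(W)+o(1)$. Thus $\mathcal A^+$ contains at most $\epsilon_N^2N$ late indices, for some positive $\epsilon_N\to0$.

(a) We use the covering argument behind the Hardy–Littlewood maximal inequality. List the indices by nondecreasing $P_i$. Then $\lambda(\mathcal A_K)$ is a convex combination of the fractions of late indices in the intervals of the list that end at $K$. If $\lambda(\mathcal A_K)>\epsilon_N$, one such interval has late fraction above $\epsilon_N$.

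Choose such intervals greedily, each time starting from the largest uncovered $K$ with $\lambda(\mathcal A_K)>\epsilon_N$. They are disjoint, cover all such $K$, and have total length at most $\epsilon_NN$. For the remaining $K$, apply Theorem 2 with $\beta=\frac12$.

(b) Take the $K$ most reliable early indices. They lie in $\mathcal A^+$ and differ from $\mathcal A_K$ in $o(N)$ positions. Theorem 2 applies with $\beta=\frac12$ and $\lambda=0$.

(c) The perturbed input is a rescaled output of the Gaussian channel $W'$ with noise variance $\sigma^2+\sigma^4\sigma_p^2/4$. Put $\gamma=\frac1{100}$, $m=\lceil\gamma n\rceil$ and $N'=2^{n-m}$. Capacity has a strictly negative derivative in the noise variance, so $I(W)-I(W')\ge cN^{-\gamma/10}$.

Call a word of length $m$ good for a channel if its Bhattacharyya parameter is at most $2^{-m}$. By (F1) and (F3), a fraction at least $cN^{-\gamma/10}$ of the words are good for $W$ but not for $W'$. By the same facts, the words not good for $W'$ have total $W'$-capacity at most $C2^mN^{-\gamma/5}$. Some word $b$ therefore satisfies

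$$Z_b\le2^{-m},\qquad I(W'_b)\le CN^{-\gamma/10}.$$

Let $\mathcal S$ consist of the words of length $n-m$ that begin with $\lceil\log_2n\rceil$ ones and have exactly $\lceil(\frac12+\gamma^2)n\rceil$ further ones. The binary entropy bound $H_2(\frac12+x)\ge1-4x^2$ gives

$$|\mathcal S|\ge N'N^{-4\gamma^2-o(1)}\ge N^{0.98}.$$

For $w\in\mathcal S$, (1) gives $E_{bw}\ge N^{1/2+\gamma^2}$. Hence $P_{bw}<\max_{i\in\mathcal A_K}P_i$, and so $bw\in\mathcal A_K$.

Apply $F_b$ to the $N'$ perturbed blocks. The results form a vector $\mathbf v$ with independent entries of a common law $p$. Success requires

$$\mathbf v\in\mathcal D:=\{\mathbf x:F_w(\mathbf x)>0\text{ for all }w\in\mathcal S\}.$$

Let $\check p$ be the reflection of $p$. By (3), the binary channel with output laws $p,\check p$ is a degradation of $W_b'$. Their total variation distance thus satisfies

$$\Delta\le\sqrt{1-Z(W_b')^2}\le\sqrt{2I(W_b')}\le CN^{-\gamma/20}.$$

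By (3), the images of $\mathcal D$ under the sign changes given by the $2^{|\mathcal S|}$ codewords with information set $\mathcal S$ are disjoint. The measure $\max(p,\check p)$ is symmetric and has mass $1+\Delta$. Therefore

$$\mathbb P(\tau(1)=N)\le2^{-|\mathcal S|}(1+\Delta)^{N'}\le2^{-|\mathcal S|/2},$$

where the last step uses $4\gamma^2<\gamma/20$. Since $\mathbb P(\mathcal F)\ge\max_{i\in\mathcal A_K}P_i\ge\exp(-N^{1/2+o(1)})$, the conditional probability tends to zero. ∎

## IV. Discussions

For $0<\alpha<10^{-3}$ and the same code $\mathcal A_K$, a $u$-side attempt succeeds with limiting probability $\frac12$, while a $y$-side attempt succeeds with limiting probability $0$. The standard code contains bit-channels that a slight loss of SNR destroys, and the $u$-side model does not capture this. Exchanging the late indices restores the gain throughout $0<\alpha<\frac12$. This does not conflict with the simulations of [6], which hold the block error rate fixed and vary the channel with $N$.

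The results have the following limits.

- They are asymptotic, and the proofs give no useful constants at practical lengths.
- They use the exact update $f$, to which the Bhattacharyya parameters and the GA recursion in [6] refer. The min-sum update displayed in [6] is not covered; it can have a smaller achievable rate [20].
- Undetected errors of a finite CRC are not included in $\rho_T$.
- For unmodified standard codes, we do not determine the $y$-side recovery probability when $10^{-3}\le\alpha\le\frac14$, when $\alpha=\frac12$, or for the exceptional dimensions in Theorem 3(a).

## V. Conclusions

For exact SC decoding, the probability $\frac12$ found in [6] holds without modelling assumptions. It is the limiting probability of recovering the entire codeword, and each further attempt halves the remaining failures. Perturbing the received LLRs obeys the same law under the conditions of Theorems 2 and 3, but for standard codes the power must decay with the length. The remaining exponents and the min-sum decoder are natural subjects for further work.
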